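# Exact information criterion penalties for Lipschitz models, without identifiability or smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty of the Bayesian information criterion (BIC) is justified by three expansions: Schwarz's for the marginal likelihood, Rissanen's for the minimax regret, and Clarke and Barron's for the minimax redundancy. Their usual proofs exclude mixtures and other singular models. We prove all three, with their constant terms, for IID models on a compact parameter set whose root density is Lipschitz in the parameter with a square-integrable constant. The only further requirement is that the Fisher volume, counted without multiplicity, be positive. Schwarz's expansion is obtained for the Jeffreys prior, in probability under the Jeffreys mixture. For the redundancy, Lipschitz continuity in Hellinger distance suffices. The results cover normal mixtures with compact component sets and every closed semialgebraic model of positive dimension on a finite sample space. They also give the smallest penalty that satisfies an exponential risk bound for non-negative Lipschitz losses.

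## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed (IID) copies of a random variable $X$ with values in a Borel set $\mathbb X\subset\mathbb R^d$. For each $k\in[m]=\{1,\dots,m\}$, a *hypothesis* consists of a parameter set $\mathbb T_k\subset\mathbb R^{q_k}$ and a loss $\ell_k(x;\theta)$, with *empirical risk* $R_{k,n}(\theta)=n^{-1}\sum_{i\le n}\ell_k(X_i;\theta)$. An *information criterion* with penalties $P_{k,n}$ selects

$$\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}\Big\{\min_{\theta\in\mathbb T_k}R_{k,n}(\theta)+P_{k,n}\Big\}.\tag{1}$$

The PanIC theorem of Nguyen (2023) shows that (1) can be consistent under very weak assumptions: compact parameter sets, and square-integrable losses with square-integrable Lipschitz constants. It requires vanishing penalties with $\sqrt n(P_{l,n}-P_{k,n})\to\infty$ for $k<l$, and leaves their calibration open. In regular likelihood problems, by contrast, the penalty can be derived, down to its constant term. We show that compactness and a Lipschitz condition also suffice for this derivation.

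Fix one hypothesis and drop the index $k$. Let $\ell=-\log h_\theta$, where $h_\theta$ is a probability density with respect to a $\sigma$-finite measure $\mu$, and write $h_\theta^n=\prod_{i\le n}h_\theta(x_i)$. Define

$$\mathfrak S_n=\int\sup_{\theta\in\mathbb T}h^n_\theta\,d\mu^n,\qquad \mathfrak R_n=\inf_f\sup_{\theta\in\mathbb T}\int h_\theta^n\log\frac{h_\theta^n}{f}\,d\mu^n,$$

where $f$ ranges over probability densities on $\mathbb X^n$. The number $\mathfrak R_n$ is the *minimax redundancy*. The number $\log\mathfrak S_n$ is the *minimax regret*, attained by the *normalised maximum likelihood* (NML) density $\sup_\theta h_\theta^n/\mathfrak S_n$ (Shtarkov, 1987). The minimum description length principle prescribes the penalty $n^{-1}\log\mathfrak S_n$ in (1).

For regular models with Fisher information $I$ and volume $V=\int_{\mathbb T}\sqrt{\det I(\theta)}\,d\theta$, Rissanen (1996) and Clarke and Barron (1994) obtained, respectively,

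$$\log\mathfrak S_n=\frac q2\log\frac n{2\pi}+\log V+o(1),\tag{2}$$

$$\mathfrak R_n=\frac q2\log\frac n{2\pi e}+\log V+o(1).\tag{3}$$

The right-hand side of (2) is also the penalty produced by the Bayesian argument of Schwarz (1978) under the Jeffreys prior.

These results assume smoothness, identifiability and non-singular information. Xie and Barron (1997, 2000) treated the whole probability simplex, including its boundary. Takeuchi and Barron (2024) treated the regret of general smooth families, and Mourtada (2023) that of Gaussian location models. Metric entropy methods need less regularity, but do not identify the constant term (Haussler and Opper, 1997; Cesa-Bianchi and Lugosi, 2001; Wu et al., 2022).

For singular models, the Laplace approximation is known to fail at some true distributions (Watanabe, 2009; Drton and Plummer, 2017). Description length criteria for such models are often built from complete-data likelihoods instead (Yamanishi et al., 2019). Consistency of criteria of about the size of the BIC has been studied by Gassiat and van Handel (2013), Nguyen and Nguyen (2025), and Nguyen and Hirose (2026), but those arguments do not evaluate $\mathfrak S_n$ or $\mathfrak R_n$. To our knowledge, (2) and (3) have not been established even for normal mixtures.

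We prove (2) and (3) for compact Lipschitz models of positive volume. The only change to the formulas is that $V$ must count each distribution once. The main difficulty is that $\mathfrak S_n$ and $\mathfrak R_n$ are worst-case quantities, so irregular parameters cannot be discarded merely because they have small measure.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Main results

Write $s_\theta=\sqrt{h_\theta}$. We use $\|\cdot\|$ for the norm of $L^2(\mu)$ or $L^2(\mu^n)$, and $|\cdot|$ for Euclidean norms and Lebesgue measure. Consider the following assumptions.

**A1** The set $\mathbb T\subset\mathbb R^q$, $q\ge1$, is non-empty and compact, and $h_\theta(x)$ is jointly measurable.

**A2** There is a $\mathfrak C\in L^2(\mu)$ such that $|s_\theta(x)-s_\tau(x)|\le\mathfrak C(x)|\theta-\tau|$ for all $x\in\mathbb X$ and $\theta,\tau\in\mathbb T$.

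**A2\*** There is an $L>0$ such that $\|s_\theta-s_\tau\|\le L|\theta-\tau|$ for all $\theta,\tau\in\mathbb T$.

Assumption A2 is the PanIC Lipschitz condition, imposed on the root density. It implies A2\* with any positive $L\ge\|\mathfrak C\|$.

Under A1 and A2\*, the map $s:\mathbb T\to L^2(\mu)$ has a derivative $\dot s_\theta$ at almost every $\theta$ (see the Appendix). Put

$$I(\theta)=4\int\dot s_\theta\dot s_\theta^\top d\mu,\qquad N(\theta)=\#\{\tau\in\mathbb T:h_\tau=h_\theta\ \ \mu\text{-a.e.}\}.$$

With $1/\infty=0$, define the *Jeffreys measure* and the *volume* by

$$J(d\theta)=\frac{\sqrt{\det I(\theta)}}{N(\theta)}\,d\theta,\qquad V=J(\mathbb T)<\infty.\tag{4}$$

**Remark 1.** By the area formula, $V=2^q\mathcal H^q(s(\mathbb T))$, where $\mathcal H^q$ is Hausdorff measure in $L^2(\mu)$. Thus, given $q$, the volume depends only on the set of distributions. It is positive whenever $s$ is injective on some ball contained in $\mathbb T$, because a separable metric space of topological dimension $q$ has positive $\mathcal H^q$ measure (Hurewicz and Wallman, 1941, Ch. VII).

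### 2.1 The BIC and normalised maximum likelihood

**Theorem 1.** *Assume A1 and A2. Then*

$$\int\Big|\Big(\frac{2\pi}n\Big)^{q/2}\max_{\theta\in\mathbb T}h_\theta^n-\int_{\mathbb T}h_\theta^n\,J(d\theta)\Big|\,d\mu^n\longrightarrow0.\tag{5}$$

*In particular, $(2\pi/n)^{q/2}\mathfrak S_n\to V$. If $V>0$, then (2) holds, and the total variation distance between the NML density and the Jeffreys mixture $\bar h_n=V^{-1}\int h_\theta^nJ(d\theta)$ tends to zero. Moreover, when $V>0$ and the sample has density $\bar h_n$,*

$$-\log\bar h_n=n\min_{\theta\in\mathbb T}R_n(\theta)+\frac q2\log\frac n{2\pi}+\log V+o_{\Pr}(1).\tag{6}$$

**Remark 2.** Suppose that every hypothesis satisfies A1 and A2, with $V_k>0$. The description length penalty is then

$$P_{k,n}=\frac{q_k\log n}{2n}+\frac{\log\{V_k(2\pi)^{-q_k/2}\}+o(1)}n .$$

If the $q_k$ are strictly increasing, this criterion is BIC-like in the sense of Nguyen (2023).

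**Remark 3.** Expansion (6) averages over the true distribution, so it is compatible with the different expansions of Watanabe (2009) at individual singular distributions. Expansion (2) involves no true distribution. It shows that singularities add no correction to the worst-case regret, even at constant order.

### 2.2 Minimax redundancy

**Theorem 2.** *Assume A1 and A2\*. Then $(2\pi e/n)^{q/2}\exp(\mathfrak R_n)\to V$. If $V>0$, then (3) holds. In that case, for each $\gamma>0$ there is a prior on $\mathbb T$, not depending on $n$, whose mixture has worst-case Kullback–Leibler divergence at most $\mathfrak R_n+\gamma$ for all large $n$.*

**Remark 4.** Theorem 2 does not require finite divergences between members of the model. In Theorem 1, however, A2 cannot be replaced by A2\* when $q\ge2$. Take a positive $s\in H^1(\mathbb R^q)$ with $\|s\|=1$ that is continuous away from the origin and tends to infinity there. The family $s_\theta=s(\cdot-\theta)$, $\theta\in[0,1]^q$, satisfies A2\* but has $\mathfrak S_n=\infty$.

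### 2.3 General losses

Now let $\ell$ be a general loss and let $X$ have an arbitrary law. For $\eta>0$, the *annealed risk* is

$$r^\eta(\theta)=-\eta^{-1}\log\mathrm Ee^{-\eta\ell(X;\theta)}.$$

Let $P_n^\eta$ be the smallest number $P$ such that

$$\mathrm E\exp\Big[n\eta\sup_{\theta\in\mathbb T}\{r^\eta(\theta)-R_n(\theta)-P\}\Big]\le1.\tag{7}$$

Up to scaling, this is the Shtarkov complexity of Grünwald and Mehta (2019). Markov's inequality turns (7) into a finite sample guarantee: with probability at least $1-e^{-t}$, we have $r^\eta\le R_n+P_n^\eta+t/(n\eta)$ throughout $\mathbb T$.

Following those authors, consider the tilted densities $h_\theta=\exp[\eta\{r^\eta(\theta)-\ell(\cdot;\theta)\}]$ with respect to the law of $X$.

**Theorem 3.** *Let $\mathbb T\subset\mathbb R^q$ be non-empty and compact, and fix $\eta>0$. Suppose that $\ell\ge0$ is measurable and that $|\ell(x;\theta)-\ell(x;\tau)|\le\mathfrak D(x)|\theta-\tau|$, where $\mathrm E\mathfrak D(X)^2<\infty$. Then the tilted family satisfies A1 and A2, with $I(\theta)=\eta^2\operatorname{Cov}_{h_\theta}\{\nabla_\theta\ell(X;\theta)\}$ for almost every $\theta$. If its volume $V^\eta$ is positive, then*

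$$P_n^\eta=\frac1{n\eta}\Big\{\frac q2\log\frac n{2\pi}+\log V^\eta+o(1)\Big\}.$$

*If $V^\eta=0$, then $n\eta P_n^\eta-(q/2)\log n\to-\infty$.*

## 3 Example applications

### 3.1 Finite mixture models

Suppose that the component densities $f_\upsilon$, $\upsilon\in\mathbb U\subset\mathbb R^b$, satisfy A1 and A2. Consider all mixtures $h=\sum_{z\le k}\pi_zf_{\upsilon_z}$, allowing zero weights and coincident components. Write $\sqrt{\pi_z}=u_z/|u|$, with $u$ in the probability simplex $\mathbb S_{k-1}$. The triangle inequality in $\mathbb R^k$ gives

$$|\sqrt h-\sqrt{h'}|\le\sum_{z\le k}\Big|\sqrt{\pi_zf_{\upsilon_z}}-\sqrt{\pi'_zf_{\upsilon'_z}}\Big|.$$

Since $\sup_\upsilon\sqrt{f_\upsilon}\in L^2(\mu)$, the mixtures satisfy A2 in the parameter $(u,\upsilon_1,\dots,\upsilon_k)$, with $q_k=k(b+1)-1$.

For normal components, let $\mathbb U$ be a compact set of means and positive definite covariance matrices, with non-empty interior. On its convex hull, $|\nabla_\upsilon\sqrt{f_\upsilon(x)}|\le Ce^{-c|x|^2}$ for some $C,c>0$, which verifies A2. Normal mixtures are identifiable up to relabelling (Yakowitz and Spragins, 1968). Hence $N=k!$ almost everywhere, and Remark 1 gives $V_k>0$. In the usual coordinates,

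$$\log\mathfrak S_{k,n}=\frac{q_k}2\log\frac n{2\pi}+\log\int_{\mathbb S_{k-1}\times\mathbb U^k}\sqrt{\det I(\theta)}\,d\theta-\log k!+o(1).$$

The minimax redundancy is smaller by $q_k/2+o(1)$.

### 3.2 Least absolute deviation and $\epsilon$-support vector regression

Let $X=(Y,W)$, with $W\in\mathbb R^k$. Take $\ell(X;\theta)=(|Y-W^\top\theta|-\epsilon)_+$, with $\epsilon\ge0$ and $\theta$ in a compact set $\mathbb T$. Theorem 3 applies whenever $\mathrm E|W|^2<\infty$, whether or not the risk has a unique minimiser.

The associated likelihood is $h_\theta=e^{-\ell}/(2+2\epsilon)$, with respect to Lebesgue measure in $y$ and the law of $W$. We may take $\mathfrak C(y,w)=|w|\sup_\theta e^{-\ell/2}$, with the supremum over the convex hull of $\mathbb T$. Its square has $y$-integral at most $C|w|^2(1+|w|)$, so A2 holds if $\mathrm E|W|^3<\infty$. If also $|\mathbb T|>0$ and $\mathrm E(WW^\top)$ is non-singular, then (2) and (3) hold with

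$$V=(1+\epsilon)^{-k/2}\,|\mathbb T|\,\{\det\mathrm E(WW^\top)\}^{1/2}.$$

### 3.3 Principal components and other algebraic models

An overparametrised model has $V=0$ at its nominal dimension. For semialgebraic models, our theorems apply at the true dimension.

**Corollary 1.** *Expansions (2) and (3) hold, with $0<V<\infty$, for each of the following:*

1. *any closed semialgebraic set, of dimension $q\ge1$, of distributions on a finite sample space;*
2. *any family of normal laws whose means and positive definite covariance matrices range over a compact semialgebraic set of dimension $q\ge1$.*

The first case includes latent class models and discrete Bayesian networks with hidden nodes, with all their boundary points. The second includes factor analysis and probabilistic principal component analysis, with the loadings in a closed ball and the noise variances in a compact subinterval of $(0,\infty)$.

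For an explicit case, take mixtures of two $\mathrm{Binomial}(2,\cdot)$ laws. They have three parameters but fill the two-dimensional set $\{p_1^2\le4p_0p_2\}$. The root densities form half of a spherical cap of angular radius $\pi/4$. Thus $V=4\pi(1-2^{-1/2})$ and $\mathfrak S_n\sim(2-\sqrt2)n$.

## 4 Discussion

For compact Lipschitz models of positive volume, the BIC penalty retains its minimax interpretation and its Bayesian interpretation under the Jeffreys mixture. The constant term is determined by a Hausdorff measure of the set of distributions.

Our theorems evaluate penalties. Consistency of the resulting criteria at a given law is a separate question. The proofs give no rate for the $o(1)$ terms, and they use both compactness and independence. In Theorem 3, the constant $V^\eta$ depends on the unknown law, although the leading term does not. Finally, Theorem 2 supplies nearly minimax predictors that do not need to know $n$. We have not proved the analogous statement for regret.

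## Appendix

Unless stated otherwise, $C$ denotes a constant that depends only on $q$, $L$ and $\mathbb T$. We write $\Pr_\theta$ and $\mathrm E_\theta$ for sampling from $h_\theta$, and put $S_\theta=\sqrt{h_\theta^n}$. Maxima over empty sets are zero. Note that

$$\langle S_\theta,S_\tau\rangle=\big(1-\tfrac12\|s_\theta-s_\tau\|^2\big)^n,\qquad\|S_\theta-S_\tau\|^2\le n\|s_\theta-s_\tau\|^2.\tag{8}$$

### Technical definitions and results

Under A2\*, Kirszbraun's theorem extends $s$ to a Lipschitz map $\tilde s:\mathbb R^q\to L^2(\mu)$. Then $|\tilde s_\theta|/\|\tilde s_\theta\|$ is a Lipschitz family of root densities on a neighbourhood of $\mathbb T$. By Rademacher's theorem for Hilbert-valued maps, it is Fréchet differentiable almost everywhere, with bounded derivative. This defines $\dot s_\theta$, which does not depend on the extension at density points of $\mathbb T$. Non-negativity forces $\dot s_\theta=0$ on $\{s_\theta=0\}$, so this is differentiability in quadratic mean.

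We use three known results.

**F1 (area formula; Kirchheim, 1994).** For Borel $g\ge0$,

$$\int_{\mathbb T}g\sqrt{\det I}\,d\theta=2^q\int_{s(\mathbb T)}\sum_{\theta\in\mathbb T:\,s_\theta=y}g(\theta)\,\mathcal H^q(dy).$$

In particular, the image of $J$ under $s$ is the restriction of $2^q\mathcal H^q$ to $s(\mathbb T)$.

**F2 (local asymptotic normality; van der Vaart, 1998, Thm. 7.2).** At a point $\theta$ of differentiability in quadratic mean, there are $\Delta_n\rightsquigarrow\mathrm N(0,I(\theta))$ such that, under $\Pr_\theta$ and for each bounded sequence $t_n$,

$$\log\big(h^n_{\theta+t_n/\sqrt n}/h^n_\theta\big)=t_n^\top\Delta_n-\tfrac12t_n^\top I(\theta)t_n+o_{\Pr}(1).$$

**F3 (hypercontractivity; Bonami, 1970).** For independent uniform signs $\sigma_i$, real numbers $c_A$ and $p\ge2$,

$$\Big\|\sum_{A\subset[n]}c_A\prod_{i\in A}\sigma_i\Big\|_p^2\le\sum_{A\subset[n]}(p-1)^{|A|}c_A^2.$$

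#### A modulus of continuity for likelihoods

For $\mathbb B\subset\mathbb T$ and $0<\delta\le1$, put

$$\omega_\delta(\mathbb B)=\sup\{|S_\theta-S_\tau|:\theta,\tau\in\mathbb B,\ |\theta-\tau|\le\delta/\sqrt n\}.$$

**Lemma 1.** *Assume A1 and A2. If $\theta_0\in\mathbb T$ and $\mathbb B=\{\theta\in\mathbb T:|\theta-\theta_0|\le2/\sqrt n\}$, then $\|\omega_\delta(\mathbb B)\|^2\le C\delta$. Consequently,*

$$\|\omega_\delta(\mathbb T)\|^2\le C\delta n^{q/2},\qquad\mathfrak S_n\le Cn^{q/2}.$$

*Proof.* **Change of measure.** Put $\rho=2/\sqrt n$, $\bar s=s_{\theta_0}+\rho\mathfrak C$ and $w=\bar s/\|\bar s\|$. For $\theta\in\mathbb B$,

$$0\le\bar s-s_\theta\le2\rho\mathfrak C,\qquad0\le\bar s-w\le\rho Lw.$$

In particular, $s_\theta$ vanishes where $w$ does. Let $\xi_i,\xi_i'$ be independent with density $w^2$, and set $g_\theta=s_\theta/w$ and $F=L+2\mathfrak C/w$. Then

$$|g_\theta-1|\le\rho F,\qquad|g_\theta-g_\tau|\le F|\theta-\tau|,\qquad\mathrm EF(\xi_1)^2\le9L^2.$$

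The mean $c_\theta=\mathrm Eg_\theta(\xi_1)=1-\|s_\theta-w\|^2/2$ lies in $[0,1]$. Since $\|s_\theta-w\|\le3\rho L$,

$$|c_\theta-c_\tau|\le L|\theta-\tau|\min(1,3\rho L).\tag{9}$$

The quantity $\|\omega_\delta(\mathbb B)\|^2$ is the expected squared modulus of continuity of the process $\prod_ig_\theta(\xi_i)$.

**Symmetrisation.** Let $d_{\theta,i}=g_\theta(\xi_i)-g_\theta(\xi_i')$. The preceding process is the conditional expectation of $\prod_i(c_\theta+d_{\theta,i})$ given $(\xi_i)$. By Jensen's inequality and the exchangeability of $\xi_i$ and $\xi_i'$, it suffices to bound the modulus of

$$Y_\theta=\prod_{i\le n}(c_\theta+\sigma_id_{\theta,i}).$$

Condition on all the $\xi_i,\xi_i'$, and take $p=2q$. By F3,

$$\|Y_\theta-Y_\tau\|_p\le\Big|\bigotimes_iv_{\theta,i}-\bigotimes_iv_{\tau,i}\Big|,\qquad v_{\theta,i}=\big(c_\theta,\sqrt{p-1}\,d_{\theta,i}\big)\in\mathbb R^2.$$

Let $v_i$ move linearly from $v_{\theta,i}$ to $v_{\tau,i}$ in unit time. Put $u=|\theta-\tau|/\rho$ and $\beta_i=p\rho^2\{F(\xi_i)+F(\xi_i')\}^2$. From (9) and $F\ge L$,

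$$|v_i|^2\le1+\beta_i,\qquad|\dot v_i|^2\le u^2\beta_i,\qquad|\langle v_i,\dot v_i\rangle|\le u\beta_i.$$

The squared speed of $\bigotimes_iv_i$ is therefore at most $u^2\Xi^2$, where

$$\Xi^2=\sum_i\beta_i\prod_{l\ne i}(1+\beta_l)+\sum_{i\ne j}\beta_i\beta_j\prod_{l\ne i,j}(1+\beta_l).$$

Hence $\|Y_\theta-Y_\tau\|_p\le\Xi|\theta-\tau|/\rho$. The $\beta_i$ are independent, and $n\mathrm E\beta_i\le\beta:=144pL^2$. Thus $\mathrm E\Xi^2\le(\beta+\beta^2)e^\beta$.

**Chaining.** Take maximal $2^{-j}\rho$-separated subsets $\mathbb B_j$ of $\mathbb B$. At most $C2^{jq}$ pairs in $\mathbb B_j\cup\mathbb B_{j+1}$ are within distance $3\cdot2^{-j}\rho$. The largest increment $D_j$ of $Y$ over these pairs has conditional $L^p$ norm at most $C\Xi2^{-j}2^{jq/p}=C\Xi2^{-j/2}$.

By continuity, $|Y_\theta-Y_\tau|\le3\sum_{j\ge l}D_j$ whenever $|\theta-\tau|\le2^{-l}\rho$. Choose $l$ with $\delta\le2^{-l}<2\delta$. The modulus then has conditional $L^2$ norm at most $C\Xi\sqrt\delta$, which proves the first claim.

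Finally, take a $1/\sqrt n$-net of $\mathbb T$ with at most $Cn^{q/2}$ points. Every pair in the definition of $\omega_\delta(\mathbb T)$ lies in a ball $\mathbb B$ centred at a net point. Summing over these balls gives the second claim. The third follows from $\max_\theta h_\theta^n\le2\sum_{\text{net}}h_\theta^n+2\omega_1(\mathbb T)^2$. ∎

#### Decomposition of the model

The next lemma is modelled on the proof of Kneser's theorem that Minkowski content and Hausdorff measure agree for compact rectifiable sets (Federer, 1969, Thm. 3.2.39). For $\mathbb K\subset\mathbb T$, write

$$\mathbb K^+=\{\theta\in\mathbb T:s_\theta\in s(\mathbb K)\},\qquad J_{\mathbb K}(d\theta)=1_{\mathbb K}(\theta)\sqrt{\det I(\theta)}\,d\theta.$$

**Lemma 2.** *Assume A1 and A2\*, and let $\varepsilon>0$. There are compact sets $\mathbb K,\mathbb K_0\subset\mathbb T$, an open set $\mathbb O\supset\mathbb T$ and a number $\varepsilon'>0$ with the following properties.*

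*(a) On $\mathbb K$, the map $s$ is bi-Lipschitz, and $I$ exists and is non-singular. The image of $J_{\mathbb K}$ under $s$ is dominated by that of $J$, and $J_{\mathbb K}(\mathbb K)\ge V-\varepsilon$.*

*(b) Uniformly in $\theta\in\mathbb K_0$, we have $\rho^{-q}|\{\tau\in\mathbb T:\|s_\tau-s_\theta\|<\rho\}|\to\infty$ as $\rho\to0$.*

*(c) If $\mathbb K_1\subset\mathbb K$ is compact and $|\mathbb K\setminus\mathbb K_1|\le\varepsilon'$, then $|\mathbb O\setminus(\mathbb K_0\cup\mathbb K_1^+)|\le\varepsilon$.*

*Proof.* Almost every point of $\mathbb T$ is a density point at which $\dot s$ exists. Divide these points into $\mathbb D_0$, where $I$ is singular, and $\mathbb D_1$, where it is not.

Let $\theta\in\mathbb D_0$. For every $R$, the lower limit of the quantity in (b) is at least the volume of $\{t:|t|\le R,\ \|t^\top\dot s_\theta\|\le1/2\}$. This volume diverges with $R$. Egorov's theorem along $\rho=2^{-j}$, and the monotonicity of the balls in $\rho$, give a compact $\mathbb K_0\subset\mathbb D_0$ satisfying (b), with $|\mathbb D_0\setminus\mathbb K_0|\le\varepsilon/3$.

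For each $\theta\in\mathbb D_1$ there is an integer $a$ such that $\|s_\tau-s_\theta\|\ge|\tau-\theta|/a$ whenever $\tau\in\mathbb T$ and $|\tau-\theta|<1/a$. So, up to a null set, $\mathbb D_1$ is a countable disjoint union of compact sets $\mathbb E_i$ on each of which $s$ is bi-Lipschitz. Put

$$\mathbb A_i=\mathbb E_i\setminus\Big(\bigcup_{l<i}\mathbb E_l\Big)^+,\qquad\mathbb A=\bigcup_i\mathbb A_i.$$

Then $s$ is injective on $\mathbb A$, and $s(\mathbb A)=s(\bigcup_i\mathbb E_i)$. By F1, the set $s(\mathbb T)\setminus s(\mathbb A)$ is $\mathcal H^q$-null, and $J_{\mathbb A}$ has the same image as $J$.

The formula $\kappa(\mathbb E)=|\mathbb D_1\cap\mathbb E^+|$ defines a Borel measure on $\mathbb A$, of total mass $|\mathbb D_1|$. It is absolutely continuous: a Lebesgue-null set has an $\mathcal H^q$-null image, whose preimage in $\mathbb D_1$ is null by F1. Choose $\varepsilon'$ so that $|\mathbb E|\le2\varepsilon'$ implies $\kappa(\mathbb E)\le\varepsilon/3$ and $J_{\mathbb A}(\mathbb E)\le\varepsilon$.

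Let $\mathbb K$ be a finite union of compact subsets of distinct $\mathbb A_i$, with $|\mathbb A\setminus\mathbb K|\le\varepsilon'$. These pieces have disjoint compact images, so $s$ is bi-Lipschitz on their union. This proves (a). For $\mathbb K_1$ as in (c),

$$|\mathbb D_1\setminus\mathbb K_1^+|=\kappa(\mathbb A\setminus\mathbb K_1)\le\varepsilon/3.$$

Any open $\mathbb O\supset\mathbb T$ with $|\mathbb O\setminus\mathbb T|\le\varepsilon/3$ now gives (c). ∎

#### The regular part

For $\mathbb K$ as in Lemma 2 and $\theta\in\mathbb K$, define

$$B_n(\theta)=\Big(\frac n{2\pi}\Big)^{q/2}\int\frac{h^n_\tau}{h^n_\theta}\,J_{\mathbb K}(d\tau),\qquad M_n(\theta)=\sup_{\tau\in\mathbb K}\frac{h^n_\tau}{h^n_\theta}.$$

**Lemma 3.** *Assume A1 and A2\*. Then $\sup_n\sup_{\theta\in\mathbb K}\mathrm E_\theta\sqrt{B_n(\theta)}<\infty$. For almost every $\theta\in\mathbb K$, under $\Pr_\theta$,*

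$$B_n(\theta)=\exp\{\Delta_n^\top I(\theta)^{-1}\Delta_n/2\}+o_{\Pr}(1),$$

*so that $2\log B_n(\theta)\rightsquigarrow\chi_q^2$. Under A2, the same expansion holds for $M_n(\theta)$.*

*Proof.* For $t\in\mathbb L_n=\sqrt n(\mathbb K-\theta)$, put $Z_n(t)=h^n_{\theta+t/\sqrt n}/h_\theta^n$. Let $j=1_{\mathbb K}\sqrt{\det I}$, a bounded function. Then

$$B_n=(2\pi)^{-q/2}\int_{\mathbb L_n}Z_n(t)\,j(\theta+t/\sqrt n)\,dt,\qquad M_n=\sup_{\mathbb L_n}Z_n.$$

**Tails.** We follow the method of Ibragimov and Has'minskii (1981, Ch. I). By (8) and Lemma 2(a), there is a $c>0$, depending on $\mathbb K$ but not on $n$ or $\theta$, such that

$$\mathrm E_\theta\sqrt{Z_n(t)}\le e^{-c|t|^2},\qquad\mathrm E_\theta\big(\sqrt{Z_n(t)}-\sqrt{Z_n(t')}\big)^2\le L^2|t-t'|^2.$$

Let $\mathbb Q$ be a cube of diameter one at distance $a$ from the origin. Compare $\sqrt{Z_n}$ with its values on a $\delta$-net of $\mathbb Q\cap\mathbb L_n$ that has at most $C\delta^{-q}$ points. Minkowski's inequality gives

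$$\mathrm E_\theta\Big(\int_{\mathbb Q\cap\mathbb L_n}Z_n\,dt\Big)^{1/2}\le C\delta^{-q}e^{-ca^2}+C\sqrt\delta.$$

Under A2, Lemma 1 gives the same bound for $\mathrm E_\theta\sup_{\mathbb Q\cap\mathbb L_n}\sqrt{Z_n}$. With $\delta=e^{-ca^2/(2q)}$, these bounds are summable over a grid of cubes. This proves the first claim. It also shows that the contributions of $\{|t|>R\}$ to $B_n$, and under A2 to $M_n$, vanish in probability as $R\to\infty$, uniformly in $n$.

**Bounded sets.** Let $\theta$ be a density point of $\mathbb K$ and a Lebesgue point of $j$. Put $Z_n^*(t)=\exp\{t^\top\Delta_n-t^\top I(\theta)t/2\}$.

For any bounded sequence $t_n\in\mathbb L_n$, F2 gives $Z_n(t_n)-Z_n^*(t_n)\to0$ in probability. The variables $Z_n(t_n)$ are uniformly integrable, since their means are at most one and all their subsequential limit laws have mean one. Hence, for all $R$ and $a$,

$$\sup_{t\in\mathbb L_n,\,|t|\le R}\mathrm E_\theta\big[|Z_n(t)-Z_n^*(t)|\,1\{|\Delta_n|\le a\}\big]\to0.$$

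As $\Delta_n$ is tight, we may replace $Z_n$ by $Z_n^*$ in the integral over $\{|t|\le R\}$, with error $o_{\Pr}(1)$. The Lebesgue point property then lets us replace $j(\theta+t/\sqrt n)$ by $j(\theta)$ on the whole ball. Letting $R\to\infty$ and evaluating the Gaussian integral proves the expansion of $B_n$.

Under A2, apply F2 on $\delta$-nets of $\mathbb L_n\cap\{|t|\le R\}$ and Lemma 1 between net points. Letting $\delta\to0$ shows that $\sqrt{Z_n}-\sqrt{Z_n^*}\to0$ uniformly on this set, in probability. Since $\theta$ is a density point, $\mathbb L_n$ becomes dense in every fixed ball. Together with the tail bound, this gives $M_n=\sup_{\mathbb R^q}Z_n^*+o_{\Pr}(1)$, as required. ∎

### Proofs

#### Proof of Theorem 1

Fix $\delta\in(0,1)$ and apply Lemma 2 with $\varepsilon=\delta^{q+1}$. For $\mathbb B\subset\mathbb T$, write

$$\bar S(\mathbb B)=\sup_{\theta\in\mathbb B}S_\theta,\qquad a_n(\mathbb B)=(2\pi/n)^{q/2}\bar S(\mathbb B)^2,\qquad b_n=\int h^n_\theta\,J_{\mathbb K}(d\theta).$$

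**Step 1: the regular part.** We show that $\int|a_n(\mathbb K)-b_n|\,d\mu^n\to0$. For $\gamma>0$, let $E_n=\{|a_n(\mathbb K)-b_n|>\gamma b_n\}$. Under $\Pr_\theta$, the ratio $a_n(\mathbb K)/b_n$ equals $M_n(\theta)/B_n(\theta)$. Lemma 3 and dominated convergence therefore give

$$\int_{\mathbb K}\Pr{}_\theta(E_n)\,d\theta\to0.\tag{10}$$

In particular, $\int_{E_n}b_n\,d\mu^n\to0$.

For $\zeta\in(0,1)$, consider the closed grid cubes of diameter $\zeta/\sqrt n$ that meet $\mathbb K$. Their total volume tends to $|\mathbb K|$, by compactness. So only $o(n^{q/2})$ of them are less than half filled by $\mathbb K$.

In each cube $\mathbb Q$, choose $\theta_{\mathbb Q}\in\mathbb Q\cap\mathbb K$ minimising the continuous function $\theta\mapsto\Pr_\theta(E_n)$. If the cube is at least half filled, this minimum is at most $2|\mathbb Q|^{-1}\int_{\mathbb Q\cap\mathbb K}\Pr_\theta(E_n)\,d\theta$. By (10) and Lemma 1,

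$$\int_{E_n}\bar S(\mathbb K)^2d\mu^n\le2\sum_{\mathbb Q}\Pr{}_{\theta_{\mathbb Q}}(E_n)+2\|\omega_\zeta(\mathbb T)\|^2\le\{o(1)+C\zeta\}n^{q/2}.$$

Since $\zeta$ is arbitrary, $\int_{E_n}a_n(\mathbb K)\,d\mu^n\to0$. Outside $E_n$, the integral of $|a_n(\mathbb K)-b_n|$ is at most $\gamma V$. Letting $\gamma\to0$ completes the step.

**Step 2: the remaining parameters.** Put $\rho=\delta/\sqrt n$ and $\mathbb G=\mathbb K_0\cup\mathbb K^+$. We use three finite sets.

- Let $\mathcal N_1$ be a maximal $\rho$-separated set among the points of $\mathbb T$ farther than $\rho$ from $\mathbb G$. For large $n$, the balls of radius $\rho/2$ about its points are disjoint subsets of $\mathbb O\setminus\mathbb G$. By Lemma 2(c), $\#\mathcal N_1\le C\varepsilon\rho^{-q}=C\delta n^{q/2}$.
- Let $\mathcal N_2$ be a maximal subset of $\mathbb K_0$ whose root densities are $\sqrt{\varepsilon/n}$-separated. The $L^2$ balls of half this radius are disjoint, so $\#\mathcal N_2=o(n^{q/2})$ by Lemma 2(b).
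- Let $\mathcal N_3$ be a $\rho$-net of $\mathbb K_0$ with at most $C\rho^{-q}$ points. By (8), each $\tau\in\mathcal N_3$ has a partner $\tau'\in\mathcal N_2$ with $\|S_\tau-S_{\tau'}\|^2\le\varepsilon$.

By continuity in $\theta$, suprema may be taken over countable dense sets. Hence $\bar S(\mathbb K^+)=\bar S(\mathbb K)$ almost everywhere. Every point of $\mathbb T$ lies within $\rho$ of $\mathbb K^+$, $\mathbb K_0$ or $\mathcal N_1$. It follows that, almost everywhere,

$$0\le\bar S(\mathbb T)-\bar S(\mathbb K)\le2\omega_\delta(\mathbb T)+\bar S(\mathcal N_1\cup\mathcal N_2)+\max_{\tau\in\mathcal N_3}|S_\tau-S_{\tau'}|.$$

For large $n$, each term on the right has squared norm at most $C\delta n^{q/2}$. This is Lemma 1 for the first term, and follows for the others by bounding a maximum of squares by their sum. Since $\|\bar S(\mathbb T)\|^2\le Cn^{q/2}$, the Cauchy–Schwarz inequality gives

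$$\limsup_n\int|a_n(\mathbb T)-a_n(\mathbb K)|\,d\mu^n\le C\sqrt\delta.$$

**Step 3: conclusion.** A mixture depends on its mixing measure only through the image of that measure under $s$. By Lemma 2(a), $\int h_\theta^nJ(d\theta)-b_n$ is therefore non-negative almost everywhere, with integral at most $\varepsilon$. The upper limit of the integral in (5) is thus at most $C\sqrt\delta+\delta^{q+1}$. Letting $\delta\to0$ proves (5).

Integrating gives the limit of $(2\pi/n)^{q/2}\mathfrak S_n$. If $V>0$, normalising gives the total variation statement. The ratio of the NML density to $\bar h_n$ then tends to one in probability under $\bar h_n$, which with (2) proves (6). ∎

#### Proof of Theorem 2

**Lower bound.** We may assume that $V>0$. Apply Lemma 2 with $\varepsilon<V$, and put $v=J_{\mathbb K}(\mathbb K)$. The minimax divergence is at least the least average divergence under the prior $J_{\mathbb K}/v$, which is attained by the corresponding mixture. Hence

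$$\mathfrak R_n\ge\frac q2\log\frac n{2\pi}+\log v-\frac1v\int\mathrm E_\theta\log B_n(\theta)\,J_{\mathbb K}(d\theta).$$

By Lemma 3, under the joint law of the parameter and the sample, $\log B_n\rightsquigarrow\chi_q^2/2$ and its positive parts are uniformly integrable. Its expectation therefore has upper limit at most $q/2$. Letting $\varepsilon\to0$ gives the lower bound in (3).

**Upper bound.** As in Xie and Barron (1997), we add a little mass to the Jeffreys prior where the Laplace approximation is unreliable. For $\mathbb E\subset\mathbb R^q$, let $\lambda_{\mathbb E}$ be the image of Lebesgue measure on $\mathbb E$ under a Borel nearest-point map onto $\mathbb T$. This map at most doubles the distance to any point of $\mathbb T$. Let $\mathbb O_1$ be the unit neighbourhood of $\mathbb T$.

Fix $\gamma\in(0,1)$. For a finite measure $\Pi\ge\gamma\lambda_{\mathbb O_1}$ on $\mathbb T$, put

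$$\nu_n=\Big(\frac n{2\pi e}\Big)^{q/2},\qquad W_\theta=\log\frac{h^n_\theta}{\nu_n\int h_\tau^n\,\Pi(d\tau)},$$

with $W_\theta=-\infty$ where $h^n_\theta=0$. We shall choose $\Pi$ so that $\sup_\theta\mathrm E_\theta W_\theta\le4\gamma$ for all large $n$.

Let $\mathbb H_\theta(\rho)=\{\tau\in\mathbb T:\|s_\tau-s_\theta\|\le\rho/\sqrt n\}$. For $\tau$ in this set, (8) gives $\Pr_\theta(h^n_\tau<h^n_\theta/4)\le4\rho^2$. By Markov's inequality, with probability at least $1-8\rho^2$, at least half of the $\Pi$-mass of the set satisfies $h^n_\tau\ge h^n_\theta/4$. Thus

$$\Pr{}_\theta\Big\{W_\theta>\log\frac8{\nu_n\Pi(\mathbb H_\theta(\rho))}\Big\}\le8\rho^2.\tag{11}$$

Let $v_q$ be the volume of the unit ball. For $0<t\le1$, we have $\Pi(\mathbb H_\theta(2Lt))\ge\gamma v_qt^qn^{-q/2}$. So (11) gives $W_\theta$ an exponential upper tail, and

$$\mathrm E_\theta(W_\theta)_+^2\le C_\gamma,\tag{12}$$

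where $C_\gamma$ does not depend on $n$, $\theta$ or $\Pi$.

Let $\phi(w)=\max\{-\Lambda,\min(w,\Lambda)\}$. Choose $\Lambda$ so large that $C_\gamma/\Lambda\le\gamma$ and $\mathrm E\phi\{(q-\chi^2_q)/2\}\le\gamma$. Then (12) gives

$$\mathrm E_\theta W_\theta\le\mathrm E_\theta\phi(W_\theta)+\gamma.\tag{13}$$

Let $\delta\in(0,\gamma)$, to be chosen below, and apply Lemma 2 with $\varepsilon=\delta^{q+1}$. By Lemma 3 and Egorov's theorem, there is a compact $\mathbb K_1\subset\mathbb K$ with $|\mathbb K\setminus\mathbb K_1|\le\varepsilon'$ such that, for all large $n$ and all $\tau\in\mathbb K_1$,

$$\mathrm E_\tau\phi\{q/2-\log B_n(\tau)\}\le2\gamma.\tag{14}$$

Put $\mathbb G=\mathbb K_0\cup\mathbb K_1^+$ and

$$\Pi=J_{\mathbb K}+\gamma\lambda_{\mathbb O_1}+\frac{8(2\pi e)^{q/2}}{v_q\delta^q}\,\lambda_{\mathbb O\setminus\mathbb G}.$$

This measure does not depend on $n$, and $\Pi(\mathbb T)\le V+C\gamma$ by Lemma 2. For large $n$, we distinguish three cases.

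*Case 1: $\theta$ is farther than $\delta/\sqrt n$ from $\mathbb G$.* The ball of that radius about $\theta$ lies in $\mathbb O\setminus\mathbb G$, so $\nu_n\Pi(\mathbb H_\theta(2L\delta))\ge8$. By (11), $\Pr_\theta(W_\theta>0)\le32L^2\delta^2$. With (12), this yields $\mathrm E_\theta W_\theta\le L\delta\sqrt{32C_\gamma}$.

*Case 2: $\theta$ is within $\delta/\sqrt n$ of some $\tau\in\mathbb K_0$.* Then $\mathbb H_\theta(2L\delta)\supset\mathbb H_\tau(L\delta)$, and $\Pi$ dominates $\gamma$ times Lebesgue measure on $\mathbb T$. Lemma 2(b) gives $\nu_n\Pi(\mathbb H_\theta(2L\delta))\ge8$ for large $n$, uniformly in $\theta$. The bound of Case 1 follows.

*Case 3: $\theta$ is within $\delta/\sqrt n$ of $\mathbb K_1^+$.* There is a $\tau\in\mathbb K_1$ with $\|S_\theta-S_\tau\|\le L\delta$. Therefore

$$\int|h^n_\theta-h^n_\tau|\,d\mu^n\le2L\delta,\qquad\Pr{}_\theta\{S_\theta>(1+\sqrt\delta)S_\tau\}\le4L^2\delta.$$

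Outside the last event, $W_\theta\le W_\tau+2\sqrt\delta$. Also $W_\tau\le q/2-\log B_n(\tau)$, because $\Pi\ge J_{\mathbb K}$. The function $\phi$ is non-decreasing, 1-Lipschitz and bounded by $\Lambda$, so (13) and (14) give

$$\mathrm E_\theta W_\theta\le3\gamma+2\sqrt\delta+\Lambda(8L^2+2L)\delta.$$

Neither $C_\gamma$ nor $\Lambda$ depends on $\delta$. We may thus choose $\delta$ so that all three bounds are at most $4\gamma$. For large $n$, the mixture under the prior $\Pi/\Pi(\mathbb T)$ then has worst-case divergence at most

$$\frac q2\log\frac n{2\pi e}+\log(V+C\gamma)+4\gamma.$$

As $\gamma$ is arbitrary, this and the lower bound prove all the assertions. ∎

#### Proof of Theorem 3

The function $z_\theta=\mathrm Ee^{-\eta\ell(X;\theta)}$ is positive and Lipschitz, hence bounded away from zero on $\mathbb T$. Since $\ell\ge0$, the root density $s_\theta=e^{-\eta\ell/2}/\sqrt{z_\theta}$ satisfies A2 with $\mathfrak C$ a constant multiple of $1+\mathfrak D$. The expectation in (7) equals $e^{-n\eta P}\mathfrak S_n$. Thus $n\eta P_n^\eta=\log\mathfrak S_n$, and Theorem 1 gives both asymptotic statements.

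To compute $I$, extend the loss to $\mathbb R^q$ by $\inf_{\tau\in\mathbb T}\{\ell(x;\tau)+\mathfrak D(x)|\theta-\tau|\}$. By the theorems of Rademacher and Fubini, for almost every $\theta$ this extension is differentiable at $\theta$ for almost every $x$. Dominated convergence gives

$$\dot s_\theta=-\frac\eta2\Big(\nabla_\theta\ell-\int\nabla_\theta\ell\;h_\theta\,d\mu\Big)s_\theta,$$

which yields the stated covariance. ∎

#### Proof of Corollary 1

By the Yomdin–Gromov lemma (see Binyamini and Novikov, 2021), a compact semialgebraic set of dimension $q$ is a finite union of Lipschitz images of $[0,1]^q$. It is therefore a Lipschitz image of a finite disjoint union $\mathbb T\subset\mathbb R^q$ of closed cubes.

In the first case, apply this to the set of root densities, which is semialgebraic of dimension $q$. Then A2 holds with a constant $\mathfrak C$. In the second case, apply it to the set of means and covariances, and use the gradient bound of Section 3.1. In both cases $s(\mathbb T)$ has topological dimension $q$, so $V>0$ as in Remark 1. Theorems 1 and 2 apply. ∎
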